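# LOGARITHMIC LENGTH OF REVERSIBLE MARKOV CHAINS AND APPLICATION TO ORDER-OPTIMAL SAFETY ZONES IN LINEARIZED DRINKING WATER DISTRIBUTION SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper determines the worst-case size of the exact output envelope of a water network and compares it with the stepwise envelope proposed by Tran and Brdys. The network is linearized at a steady state with fixed controls. Let $\Lambda$ be the total tank area divided by the smallest one and let $\ell=\ln 4\Lambda$. Let $S$ be the largest steady-state output error under demand bounds proportional to the tank areas. The stepwise envelope never exceeds $2S$. The worst exact envelope over $H$ steps, among all topologies and pipe resistances, is within absolute constant factors of
$$S\min\left\{\ell,\sqrt{\ell\ln(1+H^2/\ell)}\right\}.$$
The upper bound rests on an inequality for finite irreducible reversible Markov chains in continuous time. From a starting state of stationary probability $\pi_j$, the law of the chain traces a curve of total variation length at most $4\ln(1/\pi_j)$, whatever the rates. The logarithm is also necessary without linearization. In a line of $n\ge2$ equal tanks with suitable Hazen–Williams pipes and 10% demand errors, a flow error exceeds $2S\ln n$ over a long horizon, while the stepwise prediction is at most $2S$.

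## 1 Introduction

A predictive controller computes its actions from a demand forecast, but the plant must meet its constraints under the actual demand. Robustly feasible model predictive control handles this by tightening the constraints with safety zones [2]. Tube-based controllers for Drinking Water Distribution Systems (DWDS) work in a related way [9]. Both need an envelope containing every output that the forecast errors can produce.

Tran and Brdys [14] call the smallest such envelope the least conservative robust output prediction (LCROP). To save computing time they propose a stepwise prediction (SWROP), which optimizes one disturbance sample at a time. They point out that it is valid only for some systems, and they test it on the level of a single tank. Levels are a favourable case, since heads in dissipative networks respond monotonically to demands [11]. The constraints in [14] also cover flows, which need not respond monotonically. This raises the question of how large an extra safety zone SWROP needs in general.

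In this paper the question is answered, up to constants, for networks linearized at a steady state with fixed controls (Theorem 1). For $n$ equal tanks with equal demand bounds and an unrestricted horizon, the worst-case zone is of order $\ln n$ times the steady-state error. The lower bound also holds in the nonlinear model (Theorem 3). The main work is the upper bound, which reduces to bounding the length of the curve traced by the law of a reversible Markov chain (Theorem 2).

The closest earlier estimates known to us leave either a power of $n$ or a dependence on the range of time scales.

- The comparison of peak and RMS gains by Boyd and Doyle [1] has a factor linear in the system order.
- The worst Euclidean length of a quadratic gradient flow, relative to its initial distance, is of order $\min\{\sqrt n,\sqrt{\ln\kappa}\}$, where $\kappa$ is the condition number [6].
- Maximum-norm estimates for discrete Laplacians on irregular meshes [3] control the speed of the heat flow by a multiple of $1/t$. So does the entropy speed limit of Nishiyama and Hasegawa [12], which gives length $O(\sqrt{\ln(1/\pi_j)}\,\ln(b/a))$ on a time interval $[a,b]$.

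Theorem 2 bounds the length over all time, with no dependence on the rates.

The first step of its proof is a form of the thermodynamic uncertainty relation [10, 12]. Related entropy arguments are used for random walks on groups (see [5]). In [7], the entropy dissipation of the heat flow is integrated to sharpen the localization bound for electrical flows of [13]. Our additional step bounds the variance in the uncertainty relation by means of returns to the starting state. This makes the integral over all time scales converge.

## 2 Representation of the DWDS

The network consists of $n$ tanks with areas $A_1,\dots,A_n$, fixed-head reservoirs, junctions and links. Every node is connected to a reservoir by a path. Pump and valve settings are fixed, and the flow in each link is an increasing function of the head difference across it. We linearize at a steady state where all these functions have finite positive slopes, called conductances. Eliminating the junction heads gives

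$$A\dot x=-Lx-\Theta z,\qquad y=Cx,\qquad x(0)=0. \tag{1}$$

Here $x$, $z$ and the scalar $y$ are the deviations of the tank levels, the demands and an output, and $A=\operatorname{diag}(A_j)$. By the standard properties of Kron reduction [4], $\Theta\ge0$ entrywise, and $L$ is symmetric positive definite with nonpositive off-diagonal entries and nonnegative row sums.

The sampling period is 1. Each $z_i$ is constant on the intervals $[k,k+1)$ and satisfies $|z_i|\le\delta_i$. As in [14], the output has no direct disturbance term. Such a term is memoryless and can be bounded separately.

Put $\psi^T=-CL^{-1}$, so that $\psi_j$ is the steady-state change of $y$ per unit withdrawal at tank $j$. Define

$$\Lambda=\frac{\sum_jA_j}{\min_jA_j},\qquad \rho=\max_j\frac{(\Theta\delta)_j}{A_j},\qquad S=\rho\sum_jA_j|\psi_j|. \tag{2}$$

For equal tanks $\Lambda=n$. We call the demands *proportional* if $\Theta=I$ and $\delta_j=\rho A_j$. In that case $S$ is exactly the largest steady-state output error. In general, $S$ is that error for the smallest proportional box containing all the withdrawals $\Theta z$. The upper bounds below hold for every model (1), and all the examples have proportional demands.

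## 3 Robust Output Prediction in the Worst Case

### 3.1 Exact and Stepwise Envelopes

The matrix $K_t=\exp(-tA^{-1}L)$ is nonnegative with row sums at most 1. Let $\zeta=A^{-1}\Theta z$, so that $|\zeta_j|\le\rho$. The vector $w=-A^{-1}Lx$ satisfies $\dot w=-A^{-1}L(w-\zeta)$, and $y=\psi^TAw$. Hence

$$y(H)=\sum_{k=0}^{H-1}\psi^TA\,(K_k-K_{k+1})\,\zeta(H-1-k). \tag{3}$$

By symmetry it suffices to consider upper envelopes. The LCROP value $y^{LC}(H)$ is the maximum of $y(H)$ over all admissible scenarios.

The SWROP value $y^{SW}(H)$ is obtained by maximizing $y(k)$ over $z(k-1)$ alone, for $k=1,\dots,H$, with the earlier maximizers frozen. This is (10)–(13) of [14], where we read the frozen values in the upper envelope as maximizers. SWROP follows one admissible scenario, so $y^{SW}\le y^{LC}$. It is therefore a valid envelope only when it is exact.

By (3), every step of SWROP solves the same linear program. With a fixed rule for ties the scenario is constant, and the sum telescopes:

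$$|y^{SW}(H)|=|\psi^TA(I-K_H)\zeta|\le2S. \tag{4}$$

For the exact envelope, (3) gives

$$y^{LC}(H)\le S\max_jD_j(H),\qquad D_j(H)=\sum_{k=0}^{H-1}\|K_{k+1}(j,\cdot)-K_k(j,\cdot)\|_1 . \tag{5}$$

If the demands are proportional and $y=A_jw_j$ is the net pipe inflow to tank $j$, then $y^{LC}(H)=S\,D_j(H)$.

### 3.2 Dependence on the Storage and on the Horizon

Let $\Gamma(\Lambda,H)$ be the supremum of $y^{LC}(H)/S$ over all models (1) with $S>0$ and area ratio at most $\Lambda$.

**Theorem 1** *For $\Lambda\ge1$ and an integer $H\ge1$, put $\ell=\ln4\Lambda$ and*
$$G=\min\left\{\ell,\ \sqrt{\ell\ln(1+H^2/\ell)}\right\}.$$
*Then*
$$G/660\le\Gamma(\Lambda,H)\le8G, \tag{6}$$
$$2\ln\Lambda-1\le\sup_H\Gamma(\Lambda,H)\le8\ln4\Lambda. \tag{7}$$
*Both lower bounds hold already for equal tanks with equal demand bounds.*

The worst envelope thus has three regimes. It grows linearly in $H$ up to $H\approx\sqrt\ell$. It then grows as the square root of a logarithm, and finally saturates at order $\ell$.

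By (4) and (6), an extra safety zone of $(8G+2)S$ makes SWROP valid for every model (1). No zone smaller than $(G/660-2)S$ does so for all models. The interval $[-8GS,\,8GS]$ is itself a valid envelope, and computing it takes one linear solve.

The upper bounds are proved in Section 4 and the lower bounds in Section 5.

## 4 Sufficient Safety Zones

### 4.1 Length of a Reversible Markov Chain

Let $X_t$ be an irreducible continuous-time chain on a finite set, with generator $Q$, semigroup $P_t$ and stationary law $\pi$. Assume that it is reversible, so that $c_{ab}=\pi_aQ(a,b)$ is symmetric. Start it at $j$ and put

$$p_t=P_t(j,\cdot),\qquad v_j(t)=\tfrac12\|\dot p_t\|_1,\qquad\lambda=\ln(1/\pi_j).$$

**Theorem 2** *For every such chain,*
$$\int_0^\infty v_j(t)\,dt\le4\lambda . \tag{8}$$
*Moreover, for $0<t_0<t_1$,*
$$\int_{t_0}^{t_1}v_j(t)\,dt\le\tfrac12\sqrt{\lambda\ln(t_1/t_0)} . \tag{9}$$

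**Proof** Write $v=v_j$ and $\mathcal L=\int_0^\infty v$. This integral is finite because $\dot p_t$ decays exponentially. We may assume that there are at least two states, so $\lambda>0$.

*Step 1: speed, entropy and variance.* Let $\eta_s=p_s/\pi$, which is positive for $s>0$. The relative entropy $\sum_ap_s(a)\ln\eta_s(a)$ decreases from $\lambda$ to 0 at the rate

$$I(s)=\sum_{\{a,b\}}c_{ab}\,(\eta_s(a)-\eta_s(b))(\ln\eta_s(a)-\ln\eta_s(b)),$$

where the sum is over unordered pairs. Thus $\int_0^\infty I=\lambda$.

Fix $t>0$ and let $f$ be the indicator of $\{a:\dot p_t(a)>0\}$. For $0\le s\le t$ put $f_s=P_{t-s}f$. Then $Y_s=f_s(X_s)$ is a martingale with values in $[0,1]$. Its variance $V(s)$ satisfies $V(0)=0$ and

$$V'(s)=\sum_ap_s(a)\,[Qf_s^2-2f_sQf_s](a)=\sum_{\{a,b\}}c_{ab}\,(\eta_s(a)+\eta_s(b))(f_s(a)-f_s(b))^2 .$$

For each $s\in(0,t]$, reversibility gives

$$v(t)=(P_sQf_s)(j)=-\sum_{\{a,b\}}c_{ab}\,(\eta_s(a)-\eta_s(b))(f_s(a)-f_s(b)).$$

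The logarithmic mean is at most the arithmetic mean, so $2(\alpha-\beta)^2/(\alpha+\beta)\le(\alpha-\beta)(\ln\alpha-\ln\beta)$ for $\alpha,\beta>0$. The Cauchy–Schwarz inequality therefore yields

$$v(t)\le\sqrt{I(s)V'(s)/2}.$$

Multiply by $s$, integrate over $[0,\tau]$ with $0<\tau\le t$, and apply Cauchy–Schwarz again. The result is

$$v(t)^2\le J(\tau)\,\frac{V(\tau)}{\tau},\qquad J(\tau)=\frac2{\tau^3}\int_0^\tau s^2I(s)\,ds . \tag{10}$$

The function $J$ does not depend on $t$, and Fubini's theorem gives $\int_0^\infty J=\int_0^\infty I=\lambda$.

Taking $\tau=t$ and using $V\le1/4$ gives $v(t)\le\frac12\sqrt{J(t)/t}$. Integration and Cauchy–Schwarz prove (9).

*Step 2: a quick return makes the variance small.* Now take $t=5\tau/2$. Let $\sigma$ be the first time $s\ge\tau$ at which $X_s=j$, and put

$$\beta(\tau)=\Pr(\sigma>2\tau),\qquad\omega(\tau)=\int_{\tau/2}^{3\tau/2}v(s)\,ds .$$

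By optional stopping, $Y_\tau$ is a conditional expectation of $Y_{\sigma\wedge2\tau}$. Hence $V(\tau)\le\operatorname{Var}Y_{\sigma\wedge2\tau}$.

On the event $\sigma\le2\tau$ we have $Y_\sigma=(P_{t-\sigma}f)(j)$, with $t-\sigma\in[\tau/2,3\tau/2]$. Since $|\frac d{ds}(P_sf)(j)|\le v(s)$, these values lie in a fixed subinterval of $[0,1]$ of length at most $\min\{1,\omega(\tau)\}$. The variance is at most the second moment about the midpoint of this interval, so

$$V(\tau)\le\tfrac14\min\{1,\omega(\tau)\}^2+\beta(\tau)\le\tfrac14\omega(\tau)+\beta(\tau). \tag{11}$$

Fubini's theorem also gives

$$\int_0^\infty\omega(\tau)\frac{d\tau}\tau=\mathcal L\ln3 . \tag{12}$$

*Step 3: the return fails on few time scales.* Let $U(\tau)=\int_0^\tau p_s(j)\,ds$ and $u(\tau)=U(\tau)/\tau$. The strong Markov property at $\sigma$ gives

$$U(2\tau)-U(\tau)\le(1-\beta(\tau))\,U(\tau).$$

Consequently

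$$\beta(\tau)\le2\left(1-\frac{u(2\tau)}{u(\tau)}\right)\le2\ln\frac{u(\tau)}{u(2\tau)} .$$

We have $u(0+)=1$ and $u(\infty)=\pi_j$, and

$$\int_a^b\ln\frac{u(\tau)}{u(2\tau)}\,\frac{d\tau}\tau=\int_a^{2a}\ln u(\tau)\frac{d\tau}\tau-\int_b^{2b}\ln u(\tau)\frac{d\tau}\tau .$$

Letting $a\to0$ and $b\to\infty$ gives

$$\int_0^\infty\beta(\tau)\frac{d\tau}\tau\le2\lambda\ln2 . \tag{13}$$

*Step 4: closing the estimate.* Since $\mathcal L=\frac52\int_0^\infty v(5\tau/2)\,d\tau$, relations (10)–(13) and Cauchy–Schwarz give

$$\mathcal L^2\le\frac{25}4\,\lambda\left(\frac{\ln3}4\,\mathcal L+2\lambda\ln2\right)\le1.72\,\lambda\mathcal L+8.67\,\lambda^2 .$$

If $\mathcal L>4\lambda$, the right-hand side is less than $0.98\,\mathcal L^2$, which is impossible. This proves (8). □

### 4.2 Upper Bounds in Theorem 1

A reservoir acts as a tank of infinite area, for which (8) says nothing. We therefore give it a finite area and then correct for the paths that reach it.

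Add a state $o$ with area $A_o=\sum_jA_j$. Use conductance $-L_{ij}$ between tanks $i$ and $j$, and conductance $(L\mathbf 1)_j$ between $j$ and $o$. Let each jump rate be the conductance divided by the area of the state being left. The resulting chain is reversible, with

$$\pi_o=\tfrac12,\qquad\pi_j\ge\frac1{2\Lambda}.$$

It is irreducible because $L$ is nonsingular. Its transition kernel when killed at $o$ is $K_t$.

Let $F$ be the law of the hitting time of $o$ from $j$. For a tank $i$, set $P_t(o,i)=0$ when $t<0$. This extension is continuous, since $P_0(o,i)=0$. By the strong Markov property,

$$K_t(j,i)=P_t(j,i)-\int_0^\infty P_{t-s}(o,i)\,dF(s).$$

Take increments in $t$, sum their absolute values, and apply (8) to the chain started at $o$. For integers $0\le k_0<H$ this gives

$$\sum_{k=k_0}^{H-1}\|K_{k+1}(j,\cdot)-K_k(j,\cdot)\|_1\le2\int_{k_0}^Hv_j+2\int_0^\infty v_o\le2\int_{k_0}^Hv_j+8\ln2 . \tag{14}$$

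With $k_0=0$, (8) yields $D_j(H)\le8\ln2\Lambda+8\ln2=8\ell$.

It remains to show that $D_j(H)\le8E$, where $E=\sqrt{\ell\ln(1+H^2/\ell)}$. Each term of $D_j(H)$ is at most 2.

If $H\le2\sqrt\ell$, concavity of the logarithm gives $E^2\ge H^2(\ln5)/4$. Hence $D_j(H)\le2H\le4E$.

If $H>2\sqrt\ell$, take $k_0=\lceil\sqrt\ell\,\rceil\le2\sqrt\ell$. Now $E\ge\sqrt{\ell\ln5}$ and $\ell\ge\ln4$, so (9) and (14) give

$$D_j(H)\le4\sqrt\ell+\sqrt{\ell\ln(H/\sqrt\ell)}+8\ln2\le(3.2+0.8+3.8)E<8E .$$

Together with (5), this proves the upper bounds in (6) and (7). □

**Remark 1** The bound $8\ell$ holds for every sampling period, so $\int_0^\infty\|\dot K_t(j,\cdot)\|_1dt\le8\ell$. Hence the solution of $\dot x+A^{-1}Lx=g$, $x(0)=0$, with bounded measurable $g$, satisfies

$$\sup_t\|A^{-1}Lx(t)\|_\infty\le8\ln(4\Lambda)\,\sup_t\|g(t)\|_\infty .$$

This is a maximum-norm maximal regularity estimate on an arbitrary finite grounded weighted graph. Finite element results on maximal regularity, such as [8], rely on assumptions about the domain and the mesh.

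## 5 Example Networks and Necessary Safety Zones

### 5.1 A Linear Network for Each Horizon

We first show that, for positive integers $m$ and $M$,

$$2^{m^2M}\le\Lambda\quad\text{and}\quad m2^M\le H\quad\Longrightarrow\quad\Gamma(\Lambda,H)\ge\frac{mM}{110}. \tag{15}$$

Take tanks of unit area indexed by $\{0,1\}^{m^2M}$, with equal demand bounds. Split the coordinates into blocks $i=0,\dots,M-1$ of size $m^2$, and put $T_i=m2^i$. If two indices differ in exactly one coordinate, and it belongs to block $i$, join the tanks with conductance $1/(2T_i)$. Join every tank to the reservoir with conductance $\varepsilon$. The output is the net pipe inflow to the tank with index $0$.

Then $K_t=e^{-\varepsilon t}P_t$, where $P_t$ flips the coordinates independently. Since $H$ is fixed and $\Gamma$ is a supremum, we may let $\varepsilon\to0$. Under $P_t(0,\cdot)$, the number of ones in block $i$ is binomial with parameters $m^2$ and $(1-e^{-t/T_i})/2$.

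Divide $[T_i,2T_i]$ into $m$ intervals of length $2^i$. Their endpoints are integers. Across each interval the binomial mean increases by some $\Delta\ge m/(2e^2)$, and both variances are at most $m^2/4$. Let $p,p'$ be the two binomial laws and $\bar k$ the midpoint of their means. Cauchy–Schwarz gives

$$\Delta^2=\Big(\sum_k(p'_k-p_k)(k-\bar k)\Big)^2\le\|p'-p\|_1\sum_k(p_k+p'_k)(k-\bar k)^2\le\|p'-p\|_1\,\frac{m^2+\Delta^2}2 .$$

Thus $\|p'-p\|_1\ge2/(1+4e^4)\ge1/110$. The full laws are at least as far apart as these binomial laws. The $mM$ intervals lie in $[0,H]$ and have disjoint interiors, so the triangle inequality proves (15).

We now choose $m$ and $M$. A single tank whose conductance tends to infinity shows that $\Gamma\ge1$. This settles (6) when $\Lambda<2$ or $H=1$, since then $G\le3$.

Otherwise put $N=\lfloor\log_2\Lambda\rfloor\ge1$. Since $\ell\le3N$ and $\ell\ln(1+H^2/\ell)$ increases with $\ell$,

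$$G\le\min\left\{H,\ 3N,\ \sqrt{3N\ln(1+H^2/N)}\right\}.$$

If $H\le2\sqrt N$, take $M=1$ and $m=\lfloor H/2\rfloor$. Then $mM\ge G/3$.

If $H>2\sqrt N$, take

$$M=\min\{N,\lfloor\log_2(H/\sqrt N)\rfloor\},\qquad m=\lfloor\sqrt{N/M}\rfloor .$$

Then $mM\ge\frac12\sqrt{NM}$. Either $M=N$, or $\ln(1+H^2/N)\le\ln(1+4^{M+1})\le3M$. In both cases $G\le3\sqrt{NM}\le6mM$.

Both choices satisfy the conditions of (15). This proves the lower bound in (6). □

### 5.2 A Nonlinear Line of Tanks

Place tanks $1,\dots,n$ in a line, with a reservoir as node $n+1$. Pipe $j$ carries flow $q_j$ from node $j+1$ to tank $j$. The model is

$$h_{j+1}-h_j=R_j\varphi(q_j),\qquad A_j\dot h_j=q_j-q_{j-1}-A_j(d+\zeta_j),\qquad q_0=0 . \tag{16}$$

Here $\varphi$ is any $C^1$ function on $(0,\infty)$ with $\varphi'>0$. The Hazen–Williams law is $\varphi(q)=q^{1.852}$. For scenarios that reverse a flow, extend $\varphi$ in the usual odd way; no reversal occurs in the proof.

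The demand errors satisfy $|\zeta_j|\le\rho$, where $0<\rho\le d/10$. Put $W_j=A_1+\dots+A_j$ and start at the steady state $q_j=dW_j$. The output is the pipe flow error $y=q_1-dA_1$. Its largest steady-state value is $S=\rho A_1$.

**Theorem 3** *Let $n\ge2$. For any such $A_j,\varphi,d,\rho$ and any $\varepsilon>0$, there are resistances $R_j$ and a horizon $H$ such that, in the nonlinear model (16),*
$$y^{SW}(k)\le2S\quad\text{for all }k,\qquad\qquad y^{LC}(H)\ge\Big(1+2\sum_{k=2}^n\frac{A_k}{W_k}-\varepsilon\Big)S .$$
*The second bound is achieved by a scenario in which each demand error changes sign at most once.*

**Proof** Take $R_j=B^{2j}$ with an integer $B\to\infty$. All constants below are independent of $B$. Write $q_j=(d+\mu_j)W_j$, $\xi_j=\dot h_j$ and $c_j(t)=1/(R_j\varphi'(q_j))$, with $c_0=0$ and $\xi_{n+1}=0$.

*Step 1: bounds on the trajectories.* Summing the balance equations gives

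$$\mu_j=\frac1{W_j}\sum_{i\le j}A_i(\xi_i+\zeta_i). \tag{17}$$

While the demands are constant,

$$A_j\dot\xi_j=c_j(\xi_{j+1}-\xi_j)+c_{j-1}(\xi_{j-1}-\xi_j).$$

So an interval containing 0 and all the $\xi_j$ continues to contain them. When $\zeta_j$ jumps, $\xi_j$ makes the opposite jump. Together with (17), this gives the following bounds.

(i) For a constant scenario, $|\xi_j|\le\rho$ and $|\mu_j|\le2\rho$.

(ii) After one further change of the vector $\zeta$, we have $|\mu_j|\le4\rho$.

(iii) Suppose all $\zeta_j$ start at $\rho$, and at most $n-1$ of them later drop to $-\rho$ and stay there. Then $-2\rho\le\mu_j\le(2n-1)\rho$.

Only these scenarios are used below. Along them the flows stay in a compact subset of $(0,\infty)$ that does not depend on $B$. Hence $c_j$ lies between two positive constant multiples of $B^{-2j}$.

*Step 2: the stepwise scenario is constant.* We show by induction that SWROP always selects $\zeta^*=(\rho,-\rho,\dots,-\rho)$. Suppose it has done so up to now. Consider any admissible $\zeta$ on the next sampling interval, written as $[0,1]$.

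The sensitivity $e=-\partial h/\partial\zeta_i$ solves

$$\dot e=-A^{-1}L(t)e+\mathbf 1_i,\qquad e(0)=0,$$

where $\mathbf 1_i$ is the $i$th unit vector and $L(t)$ is the grounded Laplacian with conductances $c_j(t)$. Thus $0<e_j(t)\le t$ for $t>0$. Moreover,

$$\frac{\partial q_1(1)}{\partial\zeta_i}=c_1(1)\,(e_1(1)-e_2(1)).$$

For large $B$, every diagonal entry of $A^{-1}L(t)$ is at most $\gamma=1/4$.

If $i=1$, then $e_1(1)\ge1-\gamma$ and $e_2(1)\le\gamma$, so the derivative is positive.

If $i\ge2$, then $\dot e_2\ge-\gamma e_2$ and $\dot e_1\le\gamma e_2$. These give $e_1(1)\le\gamma\exp(\gamma)\,e_2(1)<e_2(1)$, so the derivative is negative.

Hence $\zeta^*$ is the unique maximizer. By (i), $y^{SW}(k)\le2S$ for all $k$.

*Step 3: a larger scenario.* Differentiating the head-loss relation in (16) gives

$$\dot\mu_j=\frac{c_j}{W_j}\big[(\mathcal T\mu)_j+\zeta_j-\zeta_{j+1}\big],\qquad(\mathcal T\mu)_j=a_j(\mu_{j+1}-\mu_j)+b_j(\mu_{j-1}-\mu_j). \tag{18}$$

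Here $a_j=W_{j+1}/A_{j+1}$ for $j<n$, $a_n=1$ and $b_j=W_{j-1}/A_j$. We set $W_0=0$ and $\mu_{n+1}=\zeta_{n+1}=0$.

Run stages $k=n,n-1,\dots,1$ in this order. Stage $k$ lasts $B^{2k+1}$ samples and uses $\zeta_j=\rho$ for $j\le k$ and $\zeta_j=-\rho$ for $k<j\le n$. Define

$$\bar\mu_{n+1}=0,\qquad\bar\mu_n=\rho,\qquad\bar\mu_k=\bar\mu_{k+1}+2\rho/a_k\quad(k<n).$$

During stage $k$ we then have $\zeta_k-\zeta_{k+1}=a_k(\bar\mu_k-\bar\mu_{k+1})$. We claim that $\mu_j\ge\bar\mu_k-o(1)$ for all $j\le k$ at the end of stage $k$. The proof is by downward induction on $k$.

Throughout stage $k$, $\mu_{k+1}\ge\bar\mu_{k+1}-\varepsilon_B$ for some $\varepsilon_B\to0$. For $k=n$ this is trivial. For $k<n$ it follows from the induction hypothesis, because $|\dot\mu_{k+1}|=O(B^{-2k-2})$ and the stage lasts $B^{2k+1}$.

Put $u_j=\bar\mu_k-\varepsilon_B-\mu_j$ for $j\le k$, and $u_{k+1}=0$. By (18),

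$$\dot u_j\le\frac{c_j}{W_j}(\mathcal Tu)_j,\qquad j\le k. \tag{19}$$

There is a vector $\bar u$, independent of $B$, with $\bar u_{k+1}=0$, and with $\bar u_j>0$ and $(\mathcal T\bar u)_j=-1$ for $j\le k$. Indeed, its differences $\Delta_j=\bar u_j-\bar u_{j+1}$ are determined by $a_j\Delta_j=1+b_j\Delta_{j-1}$ with $b_1=0$, and they are positive.

For $j\le k$, the factor $c_j/W_j$ is at least a constant times $B^{-2k}$. Measure $t$ from the start of the stage. For suitable constants $\kappa_1,\kappa_2>0$, the function

$$\kappa_1\,\bar u\,\exp(-\kappa_2B^{-2k}t)$$

dominates $u$ at $t=0$ and is a supersolution of the cooperative system (19). By the comparison principle, $u_j\le\kappa_1\bar u_j\exp(-\kappa_2B)$ at the end of the stage. This proves the claim.

At the end of stage 1 we have $y\ge A_1\bar\mu_1-o(1)$, where $\bar\mu_1=\rho\,(1+2\sum_{k=2}^nA_k/W_k)$. □

For equal tanks the factor in Theorem 3 is $2\sum_{k=1}^n1/k-1$, which exceeds both $2\ln n$ and $2\ln(n+1)-1$. Taking $\varphi(q)=q$ and $n=\lfloor\Lambda\rfloor$, and using $\Gamma\ge1$ when $n=1$, proves the lower bound in (7). This completes the proof of Theorem 1.

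**Remark 2** The example has several further consequences.

- Three equal tanks already defeat SWROP. With 10% demand errors it predicts a flow increase of at most 20%, while an increase above 26% is possible.
- With $A_k=2^{k-1}$ the factor exceeds $n$. So $\Lambda$ cannot be replaced by the number of tanks in Theorem 1.
- For equal tanks and linear pipes, (14) gives a chain with $\pi_1=1/(2n)$ and length at least $\ln n-4\ln2$. So the constant 4 in (8) cannot be replaced by any number below 1.
- Multiplying the areas by a constant, and dividing $d$, $\rho$ and the resistances by it, preserves the flows and shrinks the level changes. So limits on the tank levels do not exclude the example.

## 6 Conclusions

For a DWDS linearized at a steady state with fixed controls, the worst-case exact envelope has been determined within constant factors for every area ratio and every horizon. The stepwise envelope never exceeds $2S$. An extra safety zone of order $S\ln4\Lambda$ always repairs it, and over long horizons no zone of smaller order does so for all networks.

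The examples are extremal. They use widely spread resistances and long horizons, and they do not show that typical networks behave in this way. The first prediction step is also unaffected, since SWROP is exact there.

Two questions remain open. The best constant in (8) lies between 1 and 4. For demand errors of finite size in the nonlinear model, only the logarithmic lower bound has been proved here, and we do not know whether a matching upper bound holds.
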